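# Smaller Range-Consistent Encodings of All-Different in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two exact encodings of the *all-different* constraint on $n$ variables and $d\ge n$ values on which unit-propagation enforces range consistency. The best published size known to us is of order $n^2d$. Our first encoding is built deterministically and has size $O(nd\log d)$, within a logarithmic factor of the number of value atoms. It prunes through backward inference on loop nogoods, which standard solvers omit, but the usual unfounded set check already detects every bound inconsistency. Our second encoding needs only the nogoods of the completion, so it is also a CNF encoding. Its size, and its propagation time down any branch of the search tree, are $n^{3/2}d\,(\log d)^{O(1)}$. It is built from random hash functions, and a successful draw is correct for all domains and all solutions.

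**Keywords:** answer set programming, all-different, decomposition, range consistency

## 1 Introduction

Answer Set Programming (ASP) can solve constraint problems by translation: each constraint becomes a set of rules, and the inference of the ASP solver replaces a dedicated propagator. Such a translation should be small, and it should prune as much as the propagator does.

Drescher and Walsh (2010) developed this approach, with *all-different* as their main application. They proved that unit-propagation on their encodings enforces range consistency in time $O(nd^3)$, and bound consistency in time $O(nd^2)$, down any branch of the search tree. The encodings adapt a decomposition of Bessiere et al. (2009a), who also remark that selective waking gives $O(nd^2)$ for range consistency. Intervals longer than $n$ can be ignored (Bessiere et al. 2009a; 2011), which leaves size of order $n^2d$. We know of no smaller published encoding for either consistency. Domain consistency has no CNF decomposition of polynomial size (Bessiere et al. 2009b).

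All of these encodings have an atom for each variable and each interval. This paper avoids those atoms in two ways. Throughout, $\tilde O$ hides powers of $\log d$.

| Encoding | Size | Nogoods used | Time down a branch |
|---|---|---|---|
| Drescher and Walsh (2010) | $O(nd^2)$ | completion, native cardinality | $O(nd^3)$ |
| with the refinements above | $O(n^2d)$ | completion, native cardinality | $O(n^2d)$ |
| loop encoding (Theorem 1) | $O(nd\log d)$ | completion and all loop nogoods | no improvement claimed |
| rank encoding (Theorem 2) | $\tilde O(n^{3/2}d)$ | completion | $\tilde O(n^{3/2}d)$ |

The loop encoding uses one counting network for all interval lengths, by positive recursion. That feedback can save gates in monotone circuits goes back to Rivest (1977). The rank encoding has no recursion and refines approximate counts from coarse intervals to fine ones. Its construction is randomized, but the program obtained from a successful draw makes no errors. It borrows three ideas: upper bounds from a known total, as in the pseudo-complements of Berkowitz (1982); ranks in sublists in place of positions, as in fractional cascading (Chazelle and Guibas 1986); and two-level hashing (Fredman et al. 1984; Naor et al. 1995).

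Section 2 fixes notation. Section 3 presents the encodings and proves their properties. Section 4 concludes.

## 2 Background

### 2.1 Answer Set Programming

We use normal rules, choice rules and integrity constraints under the answer set semantics. The *size* of a program is its number of atom occurrences. A rule is *positive* if it contains no default negation. A program is *tight* if its positive dependencies are acyclic.

In a rule body, $j\,\{a_1,\dots,a_k\}$ stands for an atom that is derived exactly if at least $j$ of the $a_i$ are. It is a fact for $j\le0$ and has no rule for $j>k$. We define these atoms for all $j$ at once by a sorting network, each comparator being the rules $y\leftarrow a$, $y\leftarrow b$ and $y'\leftarrow a,b$ (cf. Eén and Sörensson 2006; Bomanson and Janhunen 2013). Such a *counter* is positive and tight, and has size $O(k\log k)$ (Ajtai et al. 1983). All our size bounds include the counters.

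### 2.2 Nogoods

We use the framework of Gebser et al. (2007). An assignment is a set of signed literals $\mathbf Tx$ and $\mathbf Fx$ over atoms and bodies. A *nogood* is a set of signed literals that must not all hold. When all but one hold, *unit-propagation* adds the complement of the last. A *fixpoint* is an assignment that is closed under this step and violates no nogood.

The *completion nogoods* say that a body is true iff all its literals are, and that an atom outside the choice rules is true iff one of its bodies is. They also make the body of each integrity constraint false.

Let $U$ be any set of atoms. Its *external bodies* $\beta_1,\dots,\beta_k$ are the bodies of the rules with head in $U$ and no positive body atom in $U$. For each $a\in U$ there is a *loop nogood* $\{\mathbf Ta,\mathbf F\beta_1,\dots,\mathbf F\beta_k\}$ (Lee 2005; Gebser et al. 2007). The usual unfounded set check applies it *forward*, once all $\beta_i$ are false. Unit-propagation also applies it *backward*: if $a$ is true, the last external body that is not false becomes true. This step is known as well-founded justification (Gebser and Schaub 2006; Drescher and Walsh 2013; see also Chen et al. 2013).

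### 2.3 Constraint Satisfaction and Consistency

Let $V$ be a set of $n\ge2$ variables with values in $[0,d)=\{0,\dots,d-1\}$, where $d\ge n$. A *solution* of *all-different* is an injective map $\pi:V\to[0,d)$. Given non-empty domains $dom(v)$, a *bound support* is a solution with $\min dom(v)\le\pi(v)\le\max dom(v)$ for all $v$. The domains are *range consistent* if, for each $v$ and $i\in dom(v)$, some bound support has $\pi(v)=i$. Bound consistency asks this only of the least and greatest values, and is therefore implied.

A *Hall pair* $(H,A)$ consists of a non-empty interval $H\subseteq[0,d)$ and a set $A\subseteq V$ with $|A|=|H|$. It is *active* if $dom(v)\subseteq H$ for all $v\in A$. The following criterion is standard (Leconte 1996).

**Lemma 1.** *Let all domains be non-empty.*

*(a) If there is no bound support, some interval of length $k\ge 1$ contains the domains of $k+1$ variables.*

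*(b) If $dom(w)\cap H=\emptyset$ for every active Hall pair $(H,A)$ and every $w\notin A$, the domains are range consistent.*

*Proof.* (a) By Hall's theorem, the ranges $[\min dom(v),\max dom(v)]$ of some set of variables cover fewer values than the set has members. One maximal interval of their union then contains more ranges than values.

(b) Suppose that $i\in dom(w)$ has no bound support. Replace $dom(w)$ by $\{i\}$ and take an interval $H$ and $|H|+1$ variables from (a). Remove $w$ if it is among them, and any one of them otherwise. The rest form a Hall pair that is active for the original domains. The domain of the removed variable meets $H$, a contradiction. ∎

## 3 Encoding the All-Different Constraint

An encoding is *exact* if its answer sets correspond one-to-one to the solutions. Propagation on an exact encoding never loses a solution. It *enforces range consistency* if the domains are non-empty and range consistent at every fixpoint.

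### 3.1 Domain Encoding

Both encodings start from the following rules, for $v\in V$, $0\le i<d$ and $0\le j\le d$. The atoms $e(v,i)$, $ge(v,j)$ and $lt(v,j)$ represent $v=i$, $v\ge j$ and $v<j$.

$$
\begin{array}{ll}
(1)&\{e(v,0),\dots,e(v,d-1)\}\leftarrow\\
(2)&ne(v,i)\leftarrow not\ e(v,i)\\
(3)&ge(v,0)\leftarrow\qquad\qquad ge(v,i+1)\leftarrow ge(v,i),\ ne(v,i)\\
(4)&lt(v,d)\leftarrow\qquad\qquad lt(v,i)\leftarrow lt(v,i+1),\ ne(v,i)\\
(5)&\leftarrow ge(v,j),\ lt(v,j)\\
(6)&\leftarrow e(v,i),\ not\ ge(v,i)\qquad\quad\leftarrow e(v,i),\ not\ lt(v,i+1)
\end{array}
$$

These rules have size $O(nd)$, and (5–6) give each variable exactly one value. Under a partial assignment, $dom(v)$ is the set of $i$ for which $e(v,i)$ is not false.

At a fixpoint of the completion nogoods no domain is empty, by (2–5). If $dom(v)\subseteq[l,u)$, then $ge(v,j)$ is true for $j\le l$, and $lt(v,j)$ is true for $j\ge u$. By (5), $lt(v,l)$ and $ge(v,u)$ are then false.

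### 3.2 Loop Encoding

The *loop encoding* checks interval lengths in decreasing order. The atom $ok(k)$ says that no interval of length at least $k$ holds more variables than values. The atom $out(v,l)$ says that $v$ avoids the interval of the current length starting at $l$. This remains true when the length decreases, so $out$ needs no length argument. For $0\le l<d$ and $1\le k<n$ we add:

$$
\begin{array}{ll}
(7)&out(v,l)\leftarrow lt(v,l)\\
(8)&out(v,l)\leftarrow (l+n)\,\{ge(v,1),\dots,ge(v,d),\ ok(1),\dots,ok(n)\}\\
(9)&free(l,k)\leftarrow (n-k)\,\{out(v,l):v\in V\}\\
(10)&ok(n)\leftarrow\qquad\quad ok(k)\leftarrow ok(k+1),\ free(0,k),\dots,free(d-1,k)\\
(11)&\leftarrow not\ ok(1)
\end{array}
$$

Rule (8) needs one counter for each $v$, and rule (9) needs one for each $l$.

**Example 1.** Let $n=3$, $d=4$ and $dom(v_1)=dom(v_2)=\{1,2\}$. A derivation of $ok(2)$ needs $free(1,2)$, hence a variable outside $[1,3)$. It must therefore pass through $lt(v_3,1)$ or $ge(v_3,3)$. Both depend on $ne(v_3,1)$ and $ne(v_3,2)$, so loop nogoods remove the values 1 and 2 from $v_3$.

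**Lemma 2.** *Let $M$ be the least model of some facts $ne(v,i)$ and any subset of the rules (3), (4), (7–10) and the rules of their counters. Let $k\ge1$ and $[l,l+k)\subseteq[0,d)$. If $k+1$ variables $v$ have $lt(v,l)\notin M$ and $ge(v,l+k)\notin M$, then $ok(1)\notin M$.*

*Proof.* We have $k<n$. If $ok(1)\in M$, then $ok(k)\in M$. Derive $M$ one atom at a time and stop just before $ok(k)$. At most $n-k$ of the $ok$ atoms are present. For each of the $k+1$ variables, at most $l+k-1$ of $ge(v,1),\dots,ge(v,d)$ are present, by (3). So neither (7) nor (8) has produced $out(v,l)$ for these variables. Hence $free(l,k)$ is absent and (10) cannot produce $ok(k)$, a contradiction. ∎

**Theorem 1.** *The program (1–11) is exact, has size $O(nd\log d)$, and can be built in deterministic polynomial time.*

*(a) Unit-propagation on its completion and loop nogoods enforces range consistency.*

*(b) If loop nogoods are applied only forward, the domains have a bound support at every fixpoint.*

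*Proof.* There are $n$ counters with $d+n$ inputs and $d$ counters with $n$ inputs. Everything else has size $O(nd)$.

Fix one value $\pi(v)$ for each variable. The other atoms of an answer set are then determined as a least model. If two variables share a value, Lemma 2 with $k=1$ shows that (11) is violated. Suppose that $\pi$ is injective and that $ok(k+1),\dots,ok(n)$ have been derived. The counter in (8) has at least $\pi(v)+n-k$ true inputs. Thus (7–8) derive $out(v,l)$ whenever $\pi(v)\notin[l,l+k)$. For each $l$ this covers at least $n-k$ variables, so $ok(k)$ is derived. By induction (11) is satisfied, and the program is exact.

(a) Consider a fixpoint, an active Hall pair $([l,u),A)$, a variable $w\notin A$ and a value $t\in[l,u)$. Let $M$ be as in Lemma 2, using the rules whose bodies are not false and all facts $ne(v,i)$ except $ne(w,t)$.

For $v\in A$, the atoms $lt(v,l)$ and $ge(v,u)$ are false. So are their bodies, and hence they are not in $M$. Nor are $lt(w,l)$ and $ge(w,u)$, since both need $ne(w,t)$. Lemma 2 gives $ok(1)\notin M$.

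Let $U$ consist of all atoms outside $M$ other than the $e(v,i)$. Take a rule used in Lemma 2 with head in $U$ and no body atom in $U$. Its body lies in $M$ and its head does not, so its body is false. The only other external body of $U$ is $\{not\ e(w,t)\}$. By (11), $ok(1)$ is true. The loop nogood for $U$ and $ok(1)$ therefore makes this last body true, and $e(w,t)$ is false. Lemma 1(b) applies.

(b) If there is no bound support, take $k+1$ variables from Lemma 1(a) and repeat the argument with all facts $ne(v,i)$. Now $U$ contains the true atom $ok(1)$, and all its external bodies are false. This is a conflict found by forward inference. ∎

Any encoding that has an atom for each variable and value has size at least $nd$. Among these, Theorem 1 is optimal up to a factor $O(\log d)$.

### 3.3 Rank Encoding

We now do without loop nogoods. The *rank encoding* divides the variables into groups. If a group is known to have about $R$ variables in $[l,u)$, these are nearly its first $R$ variables from $l$ upwards. They are also nearly its last $R$ variables below $u$. Each description mentions only one endpoint, so many intervals can share it. Hashing separates the errors of the two descriptions, and the resulting counts are added modulo a small number.

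Let $s$ be the least power of two with $s^2\ge n$, so that $2\le s\le n$. We may assume that $d$ is a power of two with $d\ge s^2$, by adding values and forbidding them with integrity constraints. This increases $d$ by a constant factor.

We construct a tight positive program $P$ that reads the atoms $ge$ and $lt$ and defines fresh atoms, among them $del(v,i)$. It is linked to (1–6) by

$$
(12)\qquad\leftarrow del(v,i),\ e(v,i).
$$

We examine $P$ in two kinds of least model.

- For a solution $\pi$, $M(\pi)$ is the least model of $P$ together with the atoms $ge$ and $lt$ that hold under $\pi$. We write $N_Q(I)=|\{v\in Q:\pi(v)\in I\}|$.
- For a Hall pair $(H,A)$ with $H=[l,u)$, $M(H,A)$ is the least model of $P$ together with $ge(v,j)$ for $j\le l$ and $lt(v,j)$ for $j\ge u$, for all $v\in A$. We write $a_Q=|A\cap Q|$.

Our goal is:

$$
(\ast)\qquad del(v,\pi(v))\notin M(\pi)\ \text{ for all } v,\qquad del(w,i)\in M(H,A)\ \text{ for all } w\notin A,\ i\in H.
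$$

The notation $x\in_p[\alpha,\beta]$ means that $x$ is congruent modulo $p$ to an integer in $[\alpha,\beta]$. Put $\langle x\rangle_q=\lfloor32x/q\rfloor\bmod32$. A *dyadic block* is an interval $[i2^j,(i+1)2^j)$.

#### Splitters

A *set tree* has a subset of $V$ at each node. A *sum node* has two children whose sets partition its own. A *choice node* has children that all carry its own set. The *weight* of the tree is the total size of the sets at its nodes.

Goodness for a set $E\subseteq V$ is defined from the leaves up. A leaf is *good* if its set contains at most one member of $E$. A sum node is good if both children are, and a choice node is good if some child is.

**Lemma 3.** *Let $Q\subseteq V$ and $2\le k\le d^{O(1)}$. There is a set tree with root $Q$, with $\tilde O(k^2)$ nodes and weight $\tilde O(k|Q|)$, whose root is good for every $E$ with $|E\cap Q|\le k$. A random construction yields such a tree with probability at least $1-(n+1)^{-k}$.*

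*Proof.* Draw $m=2k\lceil\log_2(n+1)\rceil$ independent uniform functions from $Q$ to $[0,k)$, and put $b=\lceil\log_2k\rceil+2$. Fix a subset of $Q$ of size at most $k$. One function maps $b$ of its members to a common value with probability at most $k\binom kb k^{-b}\le k/b!\le1/2$. There are at most $(n+1)^k$ such subsets. With the stated probability, each has a function under which every fibre contains fewer than $b$ of its members.

The root is a choice node with one child for each function. That child is divided into the $k$ fibres by a balanced tree of sum nodes.

Number the variables $1,\dots,n$. Each fibre is a choice node with one child for each of the first $b^2\lceil\log_2n\rceil$ primes. That child is divided by sum nodes into the residue classes modulo its prime, which are leaves. Fewer than $b$ numbers have fewer than $b^2$ differences, each with at most $\log_2n$ prime divisors. So one of the primes separates them.

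The primes are $\tilde O(1)$. Hence there are $\tilde O(mk)$ nodes, and each variable occurs at $\tilde O(m)$ of them. ∎

We call this tree a *$k$-splitter*. It is the only random part of the construction.

**Lemma 4.** *Take a set tree with root $B$, atoms $in(v)$ for $v\in B$, and an integer $R\ge0$. For all node sets $Q$, consider the atoms $j\,\{in(v):v\in Q\}$ with $0\le j\le|Q|$, and the atoms $j\,\{in(v):v\in B\setminus Q\}$ with $R-|Q|\le j\le R$. They can be defined by a tight positive program of size $\tilde O(\text{nodes}+\text{weight})$.*

*Proof.* The first kind takes one counter per node. We define the second kind from the root down. At the root it holds iff $j\le0$, and the children of a choice node inherit it.

Let a sum node with set $Q''$ have children $Q$ and $Q'$. Let $x$ and $y$ count the derived atoms $in(v)$ in $B\setminus Q''$ and in $Q'$. For $R-|Q|\le j\le R$,
$$x+y\ge j\iff x\ge R-|Q''|\ \text{ and }\ \min(x,R)+y\ge j.$$
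The first condition on the right is an atom of the parent. When it holds, exactly $\min(x,R)-R+|Q''|$ of the parent's other $|Q''|$ atoms of the second kind are derived. A counter on those atoms and the $in(v)$, $v\in Q'$, therefore decides the second condition. ∎

#### Scales

A *scale* is a power of two $\delta\le s$. Atoms of different scales are distinct. Let $\lambda=1+\log_2d$, and let $C$ be the least power of two with $C\ge1024\lambda$. At scale $\delta$ put
$$p=C\delta,\qquad\omega=p/64,\qquad\gamma_\delta=6\lambda(\delta-1).$$
Then $\gamma_{2\delta}+2\delta\le\omega$.

For an interval $H$, let $H_\delta$ be the smallest interval $[l,u)\supseteq H$ with $l$ and $u$ divisible by $\delta$. It has at most $2\delta-2$ additional values. A *$\delta$-box* is an interval $H_\delta$ with $H\subseteq[0,d)$ and $1\le|H|\le n$. There are $O(dn/\delta^2)$ of them.

Halve $V$ repeatedly, as evenly as possible, and let $\mathcal T_\delta$ be the resulting binary tree down to depth $\log_2(s/\delta)$. Its $s/\delta$ leaves are the *$\delta$-groups*. Each has at most $s\delta$ variables.

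A *counting layer* at scale $\delta$ defines two kinds of atoms for each $\delta$-box $I$:

- $cnt(I,Q,t)$, for $Q\in\mathcal T_\delta$ and a residue $t$ modulo $p$;
- $est(I,B,q,c)$, for a $\delta$-group $B$, a power of two $q\in[2p,Cs^2]$, and $0\le c<32$.

They must satisfy three conditions, for all solutions and all Hall pairs.

- **(L1)** If $cnt(I,Q,t)\in M(\pi)$, then $N_Q(I)-t\in_p[0,2\delta-2]$ and $|I|-N_V(I)\le2\delta-2$.
- **(L2)** If $est(I,B,q,c)\in M(\pi)$, then $N_B(I)-cq/32\in_q[-q/16,q/16]$.
- **(L3)** $M(H,A)$ contains all atoms $cnt(H_\delta,Q,a_Q\bmod p)$ and $est(H_\delta,B,q,\langle a_B\rangle_q)$.

Thus $cnt$ gives the low digits of a count, and $est$ gives the higher digits approximately. Lemmas 5 and 6 assume a counting layer at scale $\delta$.

#### From boxes to ranks

We use layered graphs whose edges carry *guard* atoms. A path visits the layers in order. It is *open* in a model that contains all its guards.

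To *transport* atoms given at one outer layer to the other, take a fresh atom for each node, let the given atoms imply those of their nodes, and add $y\leftarrow x,g$ for each edge from $x$ to $y$ with guard $g$. An atom of the last layer is then derived iff an open path reaches it from a node whose given atom is derived. One transport costs the size of the graph.

The *keys* of a $\delta$-box $[l,u)$ are the numbers
$$u+\sigma\lfloor l/\sigma\rfloor\quad(\sigma=2d,d,\dots,\delta),\qquad\text{followed by}\qquad l+\sigma\lfloor u/\sigma\rfloor\quad(\sigma=2\delta,4\delta,\dots,2d).$$
Call them $\kappa_0,\dots,\kappa_z$. We have $\kappa_0=u$, $\kappa_z=l$ and $z\le2\lambda$. Both formulas give $l+u$ at $\sigma=\delta$, so for each $j$ the difference $\kappa_{j+1}-\kappa_j$ has at most two possible values.

A *chain* is the set of boxes with a given value of a given key. There are $\tilde O(d/\delta)$ chains. The *coordinate* of a box in a chain is the endpoint that is rounded in the formula of the key. The formulas give three facts.

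- The coordinate determines the other endpoint, which does not increase when the coordinate increases. So any two boxes of a chain are nested.
- The coordinates of a chain lie in an interval of length $O(n)$, because box lengths do.
- If two coordinates lie in a dyadic block of length $\tau$, the left endpoints of their boxes differ by less than $\tau$, and so do the right endpoints.

Each chain and $\delta$-group $B$ have a *lookup graph*. Its first layer consists of the boxes of the chain. Then, for $\tau=\delta,2\delta,\dots,s^2$, comes a layer of pairs $(X,t)$. Here $X$ is a dyadic block of length $\tau$ that contains a coordinate, and $t\in[0,C\tau)$ is a multiple of $\delta$. The last layer consists of the *ranks* $R\in\{0,\delta,\dots,s\delta\}$. The edges are as follows.

- A box $I$ is joined to each $(X,t)$ where $X$ has length $\delta$ and contains its coordinate. The guard holds if $cnt(I,B,t')$ does for some $t\le t'<t+\delta$.
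- Let $X$ be a half of a block $X'$ of length $2\tau$, and let $q=2C\tau$. Then $(X,t\bmod C\tau)$ is joined to $(X',t)$. The guard holds if $est(I',B,q,\langle t\rangle_q)$ does for some box $I'$ of the chain with coordinate in $X'$.
- For $X$ of length $s^2$, the node $(X,R)$ is joined to the rank $R$. The guard is a fact.

The graph has size $\tilde O(n/\delta)$. Each block $X'$ needs only 32 distinct guards, so defining all guards costs $\tilde O(\delta)$ per box and group. A box is *linked* to $R$ if an open path joins them.

**Lemma 5.** *In every lookup graph for $B$:*

*(a) if $I$ is linked to $R$ in $M(\pi)$, then $R\le N_B(I)\le R+3(\delta-1)$;*

*(b) if $H_\delta$ belongs to the chain, it is linked to $\delta\lfloor a_B/\delta\rfloor$ in $M(H,A)$.*

*Proof.* (a) We show that every node $(X,t)$ on the path, with $|X|=\tau$, satisfies $N_B(I)-t\in_{C\tau}[0,3\delta-3]$. For $\tau=\delta$ this follows from (L1).

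Consider a step to $(X',t)$, with $q=2C\tau$. By induction, $N_B(I)-t$ is congruent modulo $q$ to $\varepsilon$ or to $\varepsilon+q/2$, where $0\le\varepsilon\le3\delta-3\le q/8$. The box $I'$ that supplies the guard has $|N_B(I)-N_B(I')|\le4\tau\le q/32$, since $\pi$ is injective. Also $t-\langle t\rangle_q\,q/32\in[0,q/32]$. With (L2) we obtain $N_B(I)-t\in_q[-q/8,q/8]$, which excludes $\varepsilon+q/2$.

At the end $N_B(I)-R\in_{Cs^2}[0,3\delta-3]$. Since $|N_B(I)-R|\le s^2$, the claim follows.

(b) Put $R=\delta\lfloor a_B/\delta\rfloor$ and follow the nodes with $t=R\bmod C\tau$. We have $\langle R\bmod q\rangle_q=\langle a_B\rangle_q$, because $\delta$ divides $q/32$. So all guards hold by (L3). ∎

The next lemma turns a bound on the value of a variable into a bound on its rank in its group.

**Lemma 6.** *Rules of size $\tilde O(dns)$ define atoms $first(v,l,R)$ and $last(v,u,R)$, for all variables $v$, ranks $R$ and multiples $l,u$ of $\delta$, with the following properties. Here $B$ is the $\delta$-group of $v$.*

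*(a) If $first(v,l,R)\in M(\pi)$, then $N_B([l,\pi(v)+1))\le R+\gamma_\delta$. If $last(v,u,R)\in M(\pi)$, then $N_B([\pi(v),u))\le R+\gamma_\delta$.*

*(b) Both atoms are in $M(H,A)$ when $v\in A$, $H_\delta=[l,u)$ and $R=\delta\lfloor a_B/\delta\rfloor$.*

*Proof.* For each $B$ and $R$, form a graph whose layer $j$ consists of the values of $\kappa_j$. Join $x$ in layer $j$ to its at most two possible successors $y$. The guard holds if some box with $\kappa_j=x$ and $\kappa_{j+1}=y$ is linked to $R$ in the chain $\kappa_j=x$. Two transports of facts through the lookup graph of that chain define these guards for all $R$. This costs $\tilde O(dn/\delta^2)$ per group.

For each $v\in B$ and each $R$, transport the atoms $lt(v,u)$ from layer $0$ to layer $z$ to obtain $first(v,l,R)$. Transport the atoms $ge(v,l)$ in the opposite direction to obtain $last(v,u,R)$. These are $O(ns)$ transports of size $\tilde O(d/\delta)$.

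An open path between $u$ and $l$ in $M(\pi)$ gives boxes $I_0,\dots,I_{z-1}$, one for each edge. The first has right endpoint $u$, and the last has left endpoint $l$. Consecutive boxes share a key and so are nested. Their union is therefore an interval containing $[l,u)$. By Lemma 5(a), the first box holds at most $R+3(\delta-1)$ variables of $B$, and each later box adds at most $3(\delta-1)$. So $N_B([l,u))\le R+\gamma_\delta$. The transported atom gives $\pi(v)<u$ in the first case of (a), and $\pi(v)\ge l$ in the second. This proves (a).

For (b), follow the keys of $H_\delta$ and use Lemma 5(b). ∎

#### Halving the scale

**Lemma 7.** *Counting layers at all scales can be defined by a tight positive program of size $\tilde O(dns)$.*

*Proof.* We start at $\delta=s$, where $V$ is the only group. For each box $I=[l,u)$, use a counter on the $n$ conjunctions $ge(v,l),lt(v,u)$. For each $t$ with $|I|-2s+2\le t\le|I|$ and $0\le t\le n$, let its output "at least $t$" imply $cnt(I,V,t\bmod p)$ and all $est(I,V,q,\langle t\rangle_q)$. In $M(\pi)$ this output gives $t\le N_V(I)\le|I|\le t+2s-2$. Then (L1) holds, and so does (L2), since $2s\le q/32$. Taking $t=|A|$ gives (L3). The size is $\tilde O(dn)$.

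Now let $\delta<s$ and assume a layer at scale $2\delta$. Lookup graphs, ranks, $first$ and $last$ refer to that scale. The numbers $p$ and $\omega$ refer to scale $\delta$.

Form a set tree from $\mathcal T_\delta$. Its inner nodes are sum nodes, and each $\delta$-group is the root of a $2\omega$-splitter. Below, $Q$ denotes the set at node $\nu$.

*Step 1: counting from one endpoint.* Fix a $2\delta$-group $B$, a rank $R$ and a multiple $l$ of $\delta$. Let $L=2\delta\lfloor l/(2\delta)\rfloor$. The following atoms are private to $(B,l,R)$. They are defined for $v\in B$, for the splitter nodes $\nu$ below $B$, and for $0\le x\le|Q|$, with counters from Lemma 4.

$$
\begin{array}{ll}
(13)&in(v)\leftarrow ge(v,l),\ first(v,L,R)\\
(14)&size(\nu,x)\leftarrow x\,\{in(v):v\in Q\},\ (R-x)\,\{in(v):v\in B\setminus Q\}
\end{array}
$$

Let $I=[l,u)$ be a $\delta$-box. Then $I_{2\delta}$ lies in the chain of boxes with left endpoint $L$. Say that $(\nu,x)$ *arrives at* $I$ if, in the lookup graph of this chain and $B$, the box $I_{2\delta}$ is linked to some $R$ for which the atom $size(\nu,x)$ of $(B,l,R)$ holds. We define:

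- $left(I,\nu,t)$ holds iff some $(\nu,x)$ with $x\equiv t\pmod p$ arrives at $I$;
- for a $\delta$-group $Q$ with node $\nu$, $est(I,Q,q,c)$ holds iff some $(\nu,x)$ with $\langle x\rangle_q=c$ arrives at $I$.

Given $B$ and $l$, each choice of $(\nu,t)$ or $(Q,q,c)$ takes one transport from ranks to boxes. The atom given at a rank is the disjunction of the relevant atoms $size(\nu,x)$. The mirror construction, with $lt$, $last$ and right endpoints, defines $right(I,\nu,t)$.

Fix $\pi$ and $I$. Let $E^+$ contain, from each $2\delta$-group, the $\omega$ variables with the least values $\ge u$. Let $E^-$ contain the $\omega$ variables of each such group with the greatest values $<l$. If fewer exist, take them all. The two sets are disjoint. We claim that in $M(\pi)$,

$$
(\dagger)\qquad\text{if }(\nu,x)\text{ arrives at }I,\text{ then }-|E^+\cap Q|\le N_Q(I)-x\le\omega.
$$

Let $R$ be the rank involved, and let $K=R+\gamma_{2\delta}$. Let $S$ consist of the $K$ variables of $B$ with the least values $\ge l$, or all of them if there are fewer. By Lemma 6(a), $in(v)$ implies $v\in S$. So (14) gives
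$$x\le|S\cap Q|\le K-(R-x)=x+\gamma_{2\delta}.$$
The box $I_{2\delta}$ has at most $2\delta$ values outside $I$, so Lemma 5(a) gives $R-2\delta\le N_B(I)\le K$. Hence $S$ consists of the variables of $B$ with values in $I$ and at most $\gamma_{2\delta}+2\delta\le\omega$ next ones, which belong to $E^+$. Thus $0\le|S\cap Q|-N_Q(I)\le|E^+\cap Q|$, and $(\dagger)$ follows. The mirror statement holds with $E^-$.

Since $|E^+\cap Q|\le\omega\le q/32$, statement $(\dagger)$ proves (L2).

For the remaining nodes, which are those of $\mathcal T_{2\delta}$, we use the previous layer:

$$
(15)\qquad left(I,Q,t\bmod p)\leftarrow cnt(I_{2\delta},Q,t).
$$

Here (L1) at scale $2\delta$ gives $N_Q(I)-t\in_p[-2\delta,4\delta-2]$. Together with $(\dagger)$, at every node of the tree,

$$
(\ddagger)\qquad left(I,\nu,t)\in M(\pi)\ \text{ implies }\ N_Q(I)-t\in_p[-\omega,\omega].
$$

*Step 2: adding modulo $p$.* For a sum node $\nu$ with children $\nu_1,\nu_2$ we need atoms $add(I,\nu,t)$ with two properties.

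- The atoms $low(I,\nu_1,t_1)$ and $low(I,\nu_2,t_2)$, defined below, together derive $add(I,\nu,t_1+t_2)$.
- If $add(I,\nu,t)$ is derived, then two such atoms with $t_1+t_2-t\in_p[0,2\omega]$ are derived.

Size $\tilde O(\omega)$ suffices. For $r\in\{1,2\}$, $0\le\alpha<64$ and $0\le i<\omega$, let $y_r(\alpha,i)$ follow from $low(I,\nu_r,\alpha\omega+i)$, and also from $y_r(\alpha,i+1)$ if $i+1<\omega$. For all $0\le\alpha,\beta<64$ and $0\le j\le2\omega-2$, derive $add(I,\nu,(\alpha+\beta)\omega+j)$ from
$$y_1(\alpha,0),\quad y_2(\beta,0),\quad j\,\{y_1(\alpha,i),\,y_2(\beta,i):1\le i<\omega\}.$$
If $i_1$ and $i_2$ are the largest derived offsets in the two blocks, this counter has exactly $i_1+i_2$ true inputs. Both properties follow.

Counts pass up the tree by the following rules.

$$
\begin{array}{lll}
(16)&low(I,\nu,t)\leftarrow left(I,\nu,t),\ right(I,\nu,t)&\text{at a leaf}\\
(17)&low(I,\nu,t)\leftarrow low(I,\nu_1,t),\dots,low(I,\nu_m,t)&\text{at a choice node, over all children}\\
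(18)&low(I,\nu,t)\leftarrow add(I,\nu,t),\ left(I,\nu,t)&\text{at a sum node}
\end{array}
$$

We claim that if $\nu$ is good for $E^+\cup E^-$ and $low(I,\nu,t)\in M(\pi)$, then $N_Q(I)-t\in_p[0,\omega]$. The proof is by induction on the tree.

- A good leaf misses $E^+$ or misses $E^-$, so $(\dagger)$ or its mirror applies.
- At a good choice node, use a good child.
- At a good sum node, the children and $add$ give $N_Q(I)-t\in_p[0,4\omega]$. Since $p=64\omega$, statement $(\ddagger)$ narrows this to $[0,\omega]$.

Each $\delta$-group has at most $2\omega$ members in $E^+\cup E^-$. So every splitter root is good, and hence every node of $\mathcal T_\delta$ is good.

*Step 3: using the capacity of the interval.* We add the following rules, the second for each inner node $Q$ of $\mathcal T_\delta$ with children $Q_1,Q_2$.

$$
\begin{array}{lll}
(19)&cnt(I,V,t)\leftarrow low(I,V,t)&\text{if }|I|-t\in_p[0,2\delta-2]\\
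(20)&cnt(I,Q_r,t_r)\leftarrow cnt(I,Q,t_1+t_2),\ low(I,Q_1,t_1),\ low(I,Q_2,t_2)&r=1,2
\end{array}
$$

Suppose that (19) fires in $M(\pi)$. By (18) and (15), some atom $cnt(I_{2\delta},V,\cdot)$ of the previous layer holds. So $\pi$ leaves at most $4\delta-2$ values of $I_{2\delta}$ unused, and the same is true of $I$. The numbers $|I|-N_V(I)$ and $(N_V(I)-t)\bmod p$ are non-negative. Their sum is at most $4\delta+\omega<p$ and is congruent to $|I|-t$. Both are therefore at most $2\delta-2$.

In (20), the two residues $(N_{Q_r}(I)-t_r)\bmod p$ are at most $\omega$. Their sum thus equals the residue at $Q$, which is at most $2\delta-2$ by induction. This proves (L1).

*Step 4: condition (L3).* Work in $M(H,A)$ with $I=H_\delta$, so that $I_{2\delta}=H_{2\delta}$. For each $2\delta$-group $B$, take $R=2\delta\lfloor a_B/(2\delta)\rfloor$. Lemma 6(b) gives $in(v)$ for all $v\in A\cap B$. Since $a_B-a_Q\ge R-a_Q$, rule (14) gives $size(\nu,a_Q)$. By Lemma 5(b), $(\nu,a_Q)$ arrives at $I$.

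This yields the required $est$ atoms, and $left(I,\nu,a_Q\bmod p)$ at all splitter nodes. The same holds for $right$. Rule (15) supplies $left$ at the other nodes. Rules (16–18) then derive $low(I,\nu,a_Q\bmod p)$ at every node. Finally $0\le|I|-a_V\le2\delta-2$, so (19–20) derive the required $cnt$ atoms.

*Step 5: size.* There are $O(s/\delta)$ groups $B$. The tree below each has $\tilde O(\delta^2)$ nodes and weight $\tilde O(s\delta^2)$, and $p=\tilde O(\delta)$. The costs per group are:

| Part | Number | Size of each |
|---|---|---|
| (13–14) and the atoms given at ranks | $O(sd/\delta)$ pairs $(l,R)$ | $\tilde O(s\delta^2+\delta^3)$ |
| transports | $\tilde O(\delta^3\cdot d/\delta)$ | $\tilde O(n/\delta)$ |
| (15–20), adders and guards | $O(dn/\delta^2)$ boxes | $\tilde O(\delta^3)$ |

The last row includes the $O(1)$ inner nodes of $\mathcal T_\delta$ per group, each with $O(p^2)$ rules (20). As $\delta\le s$ and $s^2=O(n)$, every row totals $\tilde O(dn\delta)$. One scale therefore costs $\tilde O(dns)$, including Lemma 6, and there are $O(\log n)$ scales. Every rule uses only atoms defined before its head, so the program is tight. ∎

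#### Removing values

At scale 1, Lemmas 5 and 6 have no error. It remains to delete values without an atom for every variable and interval. Like Bessiere et al. (2010), we use intervals tied to powers of two.

Call a non-empty final segment of a dyadic block in $[0,d)$ a *suffix*, and an initial segment a *prefix*. At most $\lambda$ suffixes start at any value. An interval of length one is a suffix. Any longer interval is a suffix followed by a prefix: cut it at the midpoint of the smallest dyadic block that contains it.

Fix a $1$-group $B$ and a suffix $J=[l,m)$. One transport defines, for all ranks $R$, an atom $cap(B,J,R)$. It holds iff some box $[l,u)$ with $u\ge m$ is linked to $R$ in the chain with left endpoint $l$. With atoms $in(v)$ private to $(B,l,R)$, and for $v,w\in B$, we add:

$$
\begin{array}{ll}
(21)&in(v)\leftarrow ge(v,l),\ first(v,l,R)\\
(22)&gap(w,J)\leftarrow cap(B,J,R),\ R\,\{in(v):v\in B\setminus\{w\}\}\\
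(23)&gap(w,[l+1,m))\leftarrow gap(w,[l,m))\qquad\text{if }l+1<m\\
(24)&del(w,l)\leftarrow gap(w,[l,m))
\end{array}
$$

The counters in (22) come from Lemma 4, applied to a balanced tree of sum nodes with singleton leaves. We add the mirror rules for prefixes. Together with Lemma 7, and the lookup graphs and Lemma 6 at scale 1, this completes $P$.

**Theorem 2.** *For all $d\ge n\ge2$ there is an exact tight encoding of all-different of size $\tilde O(n^{3/2}d)$. Unit-propagation on its completion nogoods enforces range consistency in time $\tilde O(n^{3/2}d)$ down any branch of the search tree. A randomized polynomial-time algorithm outputs such an encoding with probability at least $1-1/n$.*

*Proof.* Take (1–6), (12) and $P$. The construction uses fewer than $2s$ splitters, each with $k\ge32$. By Lemma 3, all of them succeed with probability at least $1-1/n$. Assume that they do.

We first prove $(\ast)$. Suppose that (22) fires in $M(\pi)$. Let $S$ consist of the $R$ variables of $B$ with the least values $\ge l$, or all of them if there are fewer. Since $\gamma_1=0$, Lemma 6(a) shows that $S$ has $R$ members other than $w$. So $w\notin S$. Lemma 5(a) gives $N_B(J)\le R$, so every variable of $B$ with a value in $J$ belongs to $S$. Hence $\pi(w)\notin J$, and (23–24) never derive $del(w,\pi(w))$. Prefixes are symmetric.

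Now take a Hall pair $(H,A)$ and $w\notin A$. Let $B$ be the $1$-group of $w$, let $R=a_B$, and let $J$ be the suffix in the decomposition of $H$. By Lemmas 5(b) and 6(b), $M(H,A)$ contains $cap(B,J,R)$ and $in(v)$ for all $v\in A\cap B$. So (22–24) derive $del(w,i)$ for all $i\in J$. The mirror rules cover the rest of $H$. This proves $(\ast)$.

By the first half of $(\ast)$, every solution satisfies (12) and extends to exactly one answer set. If distinct variables $v$ and $w$ both take the value $i$, the second half, applied to $([i,i+1),\{v\})$, gives $del(w,i)$ and violates (12). So the encoding is exact.

Consider a fixpoint and an active Hall pair $(H,A)$. The atoms $ge$ and $lt$ from which $M(H,A)$ is generated are true, by Section 3.1. Completion nogoods make the head of a rule true when its body atoms are true, so all of $M(H,A)$ is true. By $(\ast)$ and (12), $e(w,i)$ is false for all $w\notin A$ and $i\in H$. Lemma 1(b) gives range consistency.

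Rules (21–24) cost $\tilde O(s)$ for each of $O(s^2d)$ triples $(B,l,R)$. The $cap$ atoms take $\tilde O(sd)$ transports of size $\tilde O(n)$. With Lemmas 6 and 7, the total size is $\tilde O(dns)=\tilde O(n^{3/2}d)$.

The completion nogoods have size linear in the program. Keep, for each nogood, the number of its literals that hold, and scan it only when at most one is missing. Each atom or body is assigned at most once down a branch, so each literal occurrence is handled $O(1)$ times. This gives the time bound. ∎

**Corollary 1.** *For all $d\ge n\ge2$, all-different has a CNF encoding with $\tilde O(n^{3/2}d)$ literal occurrences on which unit-propagation enforces range consistency.*

*Proof.* Read the completion nogoods as clauses. The models of the completion of a tight program are its answer sets (Fages 1994). ∎

## 4 Conclusions

Range consistency on *all-different* does not require an atom for every variable and interval. With backward inference on loop nogoods, size $O(nd\log d)$ suffices. With the completion alone, size and time down a branch of $\tilde O(n^{3/2}d)$ suffice. The second result improves the $O(nd^3)$ and $O(nd^2)$ bounds of Drescher and Walsh (2010), as well as the refined $O(n^2d)$ bound when $d$ is polynomial in $n$.

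These results are asymptotic, and we report no experiments. The loop encoding is short enough to implement directly, whereas the factors hidden in the rank encoding are large. We leave open whether its splitters can be built in deterministic polynomial time, and whether an exact encoding of size $\tilde O(nd)$ can enforce range consistency through its completion alone.
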